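\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{How Much Must an $(n-k)$-Bit Quantizer Lose\\ over a Binary-Input Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform binary vector $X^n$ is sent through a binary-input discrete memoryless channel $W$, not necessarily symmetric. Let $Y^n$ be the output and $I(W)=I(X_1;Y_1)$. We show that every $f:\{0,1\}^n\to\{0,1\}^{n-k}$ satisfies $I(f(X^n);Y^n)\le(n-\kappa_k)I(W)$, where $\kappa_k=\frac{2(m-1)^2}{m}\log_2\frac{m}{m-1}$ with $m=2^k$. For each $k\ge1$, no larger constant is valid for all $W$ and $n$. Since $\kappa_1=1$, the theorem of Huleihel and Ordentlich that dropping one coordinate is optimal holds without symmetry. For $k\ge2$ its analogue is false: over a Z-channel, three bits computed from five can be more informative than three coordinates. We also show that, for fixed $k$ and $n\to\infty$, the Z-channel has the smallest quantization loss among all channels with a given $I(W)$, and we find this loss exactly when $I(W)\le0.311$ bits.
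\end{abstract}

\section{Introduction}

Let $W$ be a memoryless channel with input alphabet $\{0,1\}$ and a finite output alphabet, and let $Y^n$ be its output when the input $X^n$ is uniform on $\{0,1\}^n$. We write $I(W)\triangleq I(X_1;Y_1)$, and exclude the trivial case $I(W)=0$. Information, including the binary entropy function $h$, is measured in nats unless bits are specified. A quantizer that drops $k$ coordinates of $X^n$ keeps information $(n-k)I(W)$ about $Y^n$. We ask how much more an arbitrary $(n-k)$-bit quantizer of $X^n$ can keep.

Earlier work on this question concerns symmetric channels, mostly the binary symmetric channel (BSC). Courtade and Kumar~\cite{ck} conjectured that a coordinate is the best one-bit quantizer for the BSC, and several proofs appeared in 2026, among them~\cite{chen,kt,mb,ks}. At the opposite end, Huleihel and Ordentlich~\cite{ho} proved that dropping a coordinate is the best $(n-1)$-bit quantizer for the BSC, and hence for every binary-input output-symmetric channel. In between, coordinates are not always optimal for the BSC. Chandar and Tchamkerten~\cite{ct} gave a counterexample with $11$ output bits from the Hamming code, and Mahdavifar and Beirami~\cite{mb} gave one with $8$ output bits. Both examples remove four bits.

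In this paper we drop the symmetry assumption of~\cite{ho} and find the best universal bound for every number $k$ of removed bits. Define
\begin{align}
\kappa_k\triangleq\frac{2(m-1)^2}{m}\log_2\frac{m}{m-1},\qquad m=2^k.
\end{align}
Thus $\kappa_1=1$, $\kappa_2\approx1.868$, $\kappa_3\approx2.360$, and $\kappa_k\to2/\ln2\approx2.885$.

\begin{theorem}\label{thm:main}
For every $W$, every $1\le k\le n$ and every $f:\{0,1\}^n\to\{0,1\}^{n-k}$,
\begin{align}
I(f(X^n);Y^n)\le(n-\kappa_k)\,I(W).\label{eq:main}
\end{align}
For each $k$, if $\kappa_k$ is replaced by a larger number, then~\eqref{eq:main} fails for some $W$, $n$ and $f$.
\end{theorem}

The bound extends to arbitrary output alphabets by taking the supremum over finite partitions of the output. The channels that make it tight are the following.

\begin{definition}[Z-channel]
For $0<\epsilon\le1$, the channel $\Z_\epsilon$ always maps $1$ to $1$. It maps $0$ to $0$ with probability $\epsilon$, and to $1$ otherwise.
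\end{definition}

As $\epsilon$ goes from $0$ to $1$, $I(\Z_\epsilon)=h(\epsilon/2)-h(\epsilon)/2$ increases continuously from $0$ to $\ln2$. Hence every $W$ has a matching Z-channel, with $I(\Z_\epsilon)=I(W)$.

Theorem~\ref{thm:main} becomes tight as $\epsilon\to0$, so it is natural to ask also for the extremal channel at a prescribed value of $I(W)$. Define the \emph{quantization loss}
\begin{align}
L_k(W)\triangleq\inf_{n\ge k}\ \min_{f:\{0,1\}^n\to\{0,1\}^{n-k}}\big[nI(W)-I(f(X^n);Y^n)\big].
\end{align}
Appending an unquantized coordinate does not change the bracket, so the infimum is also the limit as $n\to\infty$.

\begin{theorem}\label{thm:Z}
Let $k\ge1$, and let $\epsilon$ satisfy $I(\Z_\epsilon)=I(W)$. Then $L_k(W)\ge L_k(\Z_\epsilon)$. If in addition $\epsilon\le1/2$, that is, $I(W)$ is at most $\frac34\log_2\frac43=0.311\ldots$ bits, then
\begin{align}
L_k(\Z_\epsilon)=\frac{m-1}{m}\ln\frac1{1-\epsilon}-\E[V\ln V],\qquad V=\frac1m\Big(1+\frac{N}{1-\epsilon}\Big),\label{eq:exact}
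\end{align}
where $m=2^k$ and $N\sim\mathrm{Binomial}(m-1,1-\epsilon)$.
\end{theorem}

Both theorems concern the extremal channel. They do not determine the best quantizer for the BSC when $k\ge2$. For coordinate projections, Theorem~\ref{thm:main} and the smallest instance of our construction give the following.

\begin{corollary}\label{cor}
For every $W$, dropping one coordinate is an optimal $(n-1)$-bit quantizer. For $W=\Z_{1/2}$ and every $3\le j\le n-2$, keeping $j$ coordinates is not an optimal $j$-bit quantizer.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim is~\eqref{eq:main} with $k=1$. For the second, start with $n=5$ and
\begin{align*}
f(x^5)=\begin{cases}(x_4,x_5)&\text{if }x_1+x_2+x_3\le1,\\ (x_1,x_2,x_3)&\text{otherwise.}\end{cases}
\end{align*}
This function takes eight values, and the two cases are equally likely. We have $I(f(X^5);Y^5)=5I(W)-I(X^5;Y^5|f(X^5))$. Given a value of the second kind, the conditional information is $2I(W)=0.4315\ldots$ Given a value of the first kind, $X_4,X_5$ are fixed and each of $X_1,X_2,X_3$ is $\mathrm{Bernoulli}(1/4)$. As the channel is memoryless, the conditional information is then at most $3\big(h(3/8)-\frac34\ln2\big)=0.4251\ldots$ Hence $I(f(X^5);Y^5)>3I(W)$. For general $j$ and $n$, also report $j-3$ further coordinates and ignore the rest.
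\end{proof}

We take from~\cite{ho} the plan of bounding each quantization cell in terms of its size, and the use of shifting. There, the best cells are found for sizes up to four, and the BSC serves as the extremal symmetric channel. Here we need sharp bounds for cells of every size, and we change the cell and the channel together. The extremal cells are Hamming balls of radius one, as in~\cite{ct}. Over a Z-channel, however, the center has to be the lowest point of the ball, so a perfect code does not give the required partition.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:Z}}

\begin{definition}[Cost of a cell]
For a nonempty $S\subset\{0,1\}^n$, let $U_S$ be uniform on $S$, and let $Y_S$ be the output of $n$ uses of $W$ with input $U_S$. The cost of $S$ is $T_W(S)\triangleq|S|\cdot I(U_S;Y_S)$.
\end{definition}

The cost is unchanged by permuting coordinates or appending constant ones. If $S_1,\dots,S_M$ are the nonempty preimages (cells) of $f$, then
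\begin{align}
nI(W)-I(f(X^n);Y^n)=I(X^n;Y^n|f(X^n))=2^{-n}\sum_{j=1}^MT_W(S_j).\label{eq:cells}
\end{align}
Splitting a cell cannot decrease $I(f(X^n);Y^n)$. We may therefore assume that $M=2^{n-k}$, so that the average cell size is $2^k$.

A set is \emph{monotone} if it is closed under changing a $1$ to a $0$. An example is the ball $B_m\subset\{0,1\}^{m-1}$, which consists of the zero vector and the $m-1$ unit vectors. Put $F_m\triangleq T_{\Z_\epsilon}(B_m)$, so that $F_1=0$ and $F_2=2I(\Z_\epsilon)$. For real $m\ge1$ put
\begin{align}
\tau(m)\triangleq\int_0^1\frac{(m-1)^2}{m-1+s}\dd s=(m-1)^2\ln\frac m{m-1},\qquad\tau(1)=0.
\end{align}
The derivative of the integrand in $m$ is $1-s^2/(m-1+s)^2$. Hence $\tau$ is convex and $\tau'\le1$. Note that $\kappa_k=2^{1-k}\tau(2^k)/\ln2$.

The next three lemmas are proved in Sections~\ref{sec:T} and~\ref{sec:F}.

\begin{lemma}[Reduction to the Z-channel]\label{lem:reduce}
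Suppose that $I(W)=I(\Z_\epsilon)$. For every nonempty $S\subset\{0,1\}^n$ there is a monotone $S'\subset\{0,1\}^n$ with $|S'|=|S|$ and $T_{\Z_\epsilon}(S')\le T_W(S)$.
\end{lemma}

\begin{lemma}[Universal bound on the cost]\label{lem:universal}
For $0<\epsilon\le1$, every monotone set $S$ of size $m$ satisfies $T_{\Z_\epsilon}(S)\ge\tau(m)F_2/\ln2$. Moreover, $F_m/F_2\to\tau(m)/\ln2$ as $\epsilon\to0$.
\end{lemma}

\begin{lemma}[Optimality of the ball]\label{lem:ball}
For $0<\epsilon\le1/2$, every monotone set $S$ of size $m$ satisfies $T_{\Z_\epsilon}(S)\ge F_m$, and the sequence $(F_m)_{m\ge1}$ is convex.
\end{lemma}

For the constructions, we show that in high dimension the shapes of the cells can be chosen freely.

\begin{lemma}[Reshaping cells]\label{lem:reshape}
Let $S_1,\dots,S_M$ be a partition of $\{0,1\}^n$ into $M=2^{n-k}$ nonempty sets, and let $S'_j\subset\{0,1\}^d$ be arbitrary sets with $|S_j'|=|S_j|$. Then for every $W$,
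\begin{align*}
L_k(W)\le2^{-n}\sum_{j=1}^MT_W(S_j').
\end{align*}
\end{lemma}

\begin{proof}
Split a vector of length $n+\nu d$ into a block $x^{(0)}$ of length $n$ and blocks $x^{(1)},\dots,x^{(\nu)}$ of length $d$. Let $j$ be the index with $x^{(0)}\in S_j$. If one of $x^{(1)},\dots,x^{(\nu)}$ lies in $S_j'$, erase the first such block. Otherwise erase $x^{(0)}$. The quantizer reports $j$, the position of the erased block, and all the other blocks.

Every cell with index $j$ is a copy of $S_j'$ or of $S_j$, with constant coordinates appended. There are $|S_j|2^{\nu d}$ vectors with index $j$, so they form $2^{\nu d}$ cells. The quantizer thus takes $2^{n+\nu d-k}$ values. Given $j$, block $x^{(0)}$ is erased with probability $\theta_j=(1-2^{-d}|S_j|)^\nu$. By~\eqref{eq:cells}, the loss is
\begin{align*}
2^{-n}\sum_{j=1}^M\big[(1-\theta_j)T_W(S_j')+\theta_jT_W(S_j)\big].
\end{align*}
Now let $\nu\to\infty$.
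\end{proof}

Taking $n=k$, $S_1=\{0,1\}^k$ and $S_1'=B_{2^k}$ gives
\begin{align}
L_k(\Z_\epsilon)\le2^{-k}F_{2^k}.\label{eq:ach}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\epsilon$ with $I(\Z_\epsilon)=I(W)$, so that $F_2=2I(W)$. Lemmas~\ref{lem:reduce} and~\ref{lem:universal} and the convexity of $\tau$ give
\begin{align*}
2^{-n}\sum_{j=1}^MT_W(S_j)\ge\frac{2I(W)}{\ln2}\,2^{-n}\sum_{j=1}^M\tau(|S_j|)\ge\frac{2I(W)}{\ln2}\,2^{-k}\tau(2^k)=\kappa_kI(W).
\end{align*}
With~\eqref{eq:cells}, this proves~\eqref{eq:main}. By~\eqref{eq:ach} and Lemma~\ref{lem:universal},
\begin{align*}
\frac{L_k(\Z_\epsilon)}{I(\Z_\epsilon)}\le\frac{2^{1-k}F_{2^k}}{F_2}\longrightarrow\kappa_k\qquad(\epsilon\to0),
\end{align*}
so the constant cannot be increased.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
Given a quantizer with cells $S_j$, let $S_j'$ be the sets from Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:reshape},
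\begin{align*}
L_k(\Z_\epsilon)\le2^{-n}\sum_jT_{\Z_\epsilon}(S_j')\le2^{-n}\sum_jT_W(S_j).
\end{align*}
Taking the infimum over quantizers yields $L_k(\Z_\epsilon)\le L_k(W)$.

If $\epsilon\le1/2$, then Lemmas~\ref{lem:reduce} and~\ref{lem:ball} give
\begin{align*}
2^{-n}\sum_jT_{\Z_\epsilon}(S_j)\ge2^{-n}\sum_jF_{|S_j|}\ge2^{-k}F_{2^k}.
\end{align*}
Thus~\eqref{eq:ach} is an equality, and formula~\eqref{eq:Fclosed} below turns it into~\eqref{eq:exact}.
\end{proof}

\section{Properties of $T_W(S)$}\label{sec:T}

In this section we prove Lemma~\ref{lem:reduce}, and reduce the other two lemmas to inequalities about balls. Let $J_W(p)$ be the mutual information across one use of $W$ with a $\mathrm{Bernoulli}(p)$ input. This function is continuous and concave on $[0,1]$, with $J_W(0)=J_W(1)=0$ and $J_W(1/2)=I(W)$.

The Z-channel is known to be extremal when the uniform input is compared with the capacity-achieving one~\cite{mr,sf}. The following single-letter comparison is of the same kind.

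\begin{proposition}\label{prop:single}
If $I(W)=I(\Z_\epsilon)$, then $J_W(p)\ge J_{\Z_\epsilon}(q)$ whenever $0\le q\le p\le1-q$.
\end{proposition}

\begin{proof}
Let $W_0,W_1$ be the two output distributions, discard the outputs that never occur, and put $P_p=(1-p)W_0+pW_1$. For $0<p<1$,
\begin{align*}
\Phi_W(p)\triangleq-J_W''(p)=\sum_y\frac{(W_1(y)-W_0(y))^2}{P_p(y)}>0.
\end{align*}
Suppose that a function $\xi(y)$ has mean $0$ under $W_0$ and mean $1$ under $W_1$. It then has mean $p$ under $P_p$, and Cauchy--Schwarz gives the Cram\'er--Rao bound
\begin{align*}
1=\Big(\sum_y(W_1(y)-W_0(y))(\xi(y)-p)\Big)^2\le\Phi_W(p)\big(\E_{P_p}[\xi^2]-p^2\big).
\end{align*}
The function $\xi=p+(W_1-W_0)/(P_p\Phi_W(p))$ has the required means and attains equality. Therefore $1/\Phi_W(p)+p^2=\min_\xi\E_{P_p}[\xi^2]$. This is a minimum of affine functions of $p$, so it is concave.

For the Z-channel, $J_{\Z_\epsilon}(p)=h((1-p)\epsilon)-(1-p)h(\epsilon)$, and $1/\Phi_{\Z_\epsilon}(p)=(1-p)/\epsilon-(1-p)^2$. It follows that $1/\Phi_W-1/\Phi_{\Z_\epsilon}$ is concave on $(0,1)$ and has a nonnegative limit at $1$. Hence, for some $p_0\in[0,1]$, it is negative on $(0,p_0)$ and nonnegative on $(p_0,1)$.

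The second derivative of $D=J_W-J_{\Z_\epsilon}$ has the same sign as this difference. So $D$ is concave on $[0,p_0]$ and convex on $[p_0,1]$, and it vanishes at $0$, $1/2$ and $1$. If $p_0\ge1/2$, concavity gives $D\ge0$ on $[0,1/2]$. If $p_0<1/2$, convexity gives $D\ge0$ on $[p_0,1/2]$, and concavity then gives $D\ge0$ on $[0,p_0]$.

Thus $J_W(q)\ge J_{\Z_\epsilon}(q)$ for $q\le1/2$. Interchanging the inputs of $W$ gives $J_W(1-q)\ge J_{\Z_\epsilon}(q)$, and the concavity of $J_W$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
We allow a different channel on each coordinate, each being either $W$ or $\Z_\epsilon$. To \emph{shift} $S$ in coordinate $i$ means to change $x_i$ from $1$ to $0$ in every $x\in S$ for which the resulting vector is not already in $S$. This preserves $|S|$. We claim that shifting in a coordinate, while replacing the channel $W'$ on that coordinate by $\Z_\epsilon$, does not increase the mutual information.

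Take the coordinate to be the first. With $U=U_S$ and output $Y$, memorylessness gives
\begin{align}
I(U;Y)=I(U_2^n;Y_2^n)+\sum_\omega\Pr(Y_2^n=\omega)\,J_{W'}(p_\omega),\qquad p_\omega=\Pr(U_1=1|Y_2^n=\omega).\label{eq:chain}
\end{align}
The operation leaves the law of $(U_2^n,Y_2^n)$ unchanged. As in the proof of~\cite[Lemma~3]{ho}, let $A$ be the set of $v\in\{0,1\}^{n-1}$ with both $(0,v)$ and $(1,v)$ in $S$. Put $q_\omega=\frac12\Pr(U_2^n\in A|Y_2^n=\omega)$.

Given $U_2^n\in A$ and $Y_2^n=\omega$, the bit $U_1$ is uniform. Hence $q_\omega\le p_\omega\le1-q_\omega$. After the shift, the first bit is $0$ whenever $U_2^n\notin A$, so $p_\omega$ becomes $q_\omega$. Each term $J_{W'}(p_\omega)$ in~\eqref{eq:chain} is thus replaced by $J_{\Z_\epsilon}(q_\omega)$, and the claim follows from Proposition~\ref{prop:single}.

Apply the claim once to each coordinate, after which all channels are $\Z_\epsilon$. Then keep shifting as long as some shift changes the set. Each change lowers the total Hamming weight, so the process ends, and it ends at a monotone set.
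\end{proof}

For $a,b>0$, define $G_W(a,b)\triangleq(a+b)J_W(b/(a+b))$. This function is nonnegative, concave and homogeneous of degree one. It is therefore superadditive, and nondecreasing in each argument. We write $G=G_{\Z_\epsilon}$, and note that $G(b,b)=bF_2$.

Suppose that coordinate $i$ equals $0$ on $a\ge1$ elements of $S$ and $1$ on $b\ge1$ elements. Let $S^0,S^1\subset\{0,1\}^{n-1}$ be these two parts, with coordinate $i$ deleted. Since $I(U;Y)=I(U_i;Y)+I(U;Y|U_i)$ and $I(U_i;Y)\ge I(U_i;Y_i)$, we have
\begin{align}
T_W(S)\ge G_W(a,b)+T_W(S^0)+T_W(S^1).\label{eq:split}
\end{align}

\begin{remark}
The case $k=1$ of~\eqref{eq:main}, which contains the theorem of~\cite{ho}, follows from~\eqref{eq:cells} and~\eqref{eq:split} alone. Indeed, $G_W(a,b)\ge G_W(1,1)=2I(W)$, so induction gives $T_W(S)\ge2(|S|-1)I(W)$. Summing over $2^{n-1}$ cells shows that the loss is at least $I(W)$.
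\end{remark}

\begin{proposition}[Reduction to balls]\label{prop:induct}
Suppose that $c_m\le F_m$ for all $m\ge1$, and that
\begin{align}
c_{a+b}-c_a-c_b\le G(a,b)\qquad\text{for all integers }a\ge b\ge2.\label{eq:step}
\end{align}
Then $T_{\Z_\epsilon}(S)\ge c_{|S|}$ for every nonempty monotone set $S$.
\end{proposition}

\begin{proof}
We use induction on $|S|$. If every element of $S$ has weight at most one, then $S$ is $B_{|S|}$ up to constant coordinates, and its cost is $F_{|S|}\ge c_{|S|}$. Otherwise take $x\in S$ of weight at least two, and split $S$ along a coordinate $i$ with $x_i=1$. Both $x$ and the $i$th unit vector lie in $S$, so $b\ge2$. Monotonicity implies that $a\ge b$ and that $S^0,S^1$ are monotone. Now combine~\eqref{eq:split}, the induction hypothesis and~\eqref{eq:step}.
\end{proof}

\section{Properties of $F_m$}\label{sec:F}

In this section $x\in(0,1]$ is a scalar, $r=m-1$, and $N_j\sim\mathrm{Binomial}(j,x)$. For $y>0$ let
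\begin{align*}
\ell(y)\triangleq\ln\Big(1+\frac1y\Big),\qquad\beta(y)\triangleq y\,\ell(y)=\int_0^1\frac y{y+s}\dd s.
\end{align*}
The function $\beta$ is increasing and concave, and $\tau(m)=r\beta(r)$ for $m\ge2$. The integrand is convex in $s$, so the midpoint and trapezoid rules give
\begin{align}
\frac{2y}{2y+1}\le\beta(y)\le\frac{2y+1}{2y+2}<1.\label{eq:beta}
\end{align}
We will also use two binomial identities, valid for any function $\psi$ of an integer:
\begin{align}
\frac{\mathrm d}{\mathrm dx}\E\psi(N_r)=r\,\E[\psi(N_{r-1}+1)-\psi(N_{r-1})],\qquad\E[N_r\psi(N_r)]=rx\,\E\psi(N_{r-1}+1).\label{eq:binom}
\end{align}
The next proposition is analogous to the derivative formulas for mutual information in Poisson channels~\cite{gsv}.

\begin{proposition}[Integral formulas]\label{prop:int}
For $0<\epsilon\le1$, $a,b>0$ and $m\ge2$,
\begin{align}
G(a,b)=\int_{1-\epsilon}^1b\,\beta\Big(\frac{ax}b\Big)\frac{\mathrm dx}x,\qquad F_m=\int_{1-\epsilon}^1r\,\E\beta(x+N_{r-1})\frac{\mathrm dx}x.\label{eq:int}
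\end{align}
In particular, $F_2=\int_{1-\epsilon}^1\ell(x)\dd x$.
\end{proposition}

\begin{proof}
The first formula follows by differentiating $G(a,b)=(a+b)h\big(\frac{a\epsilon}{a+b}\big)-ah(\epsilon)$ in $\epsilon$.

For the second, we may assume by continuity that $x=1-\epsilon>0$. Let $P$ be the output law for the zero input, under which the $r$ outputs are i.i.d.\ $\mathrm{Bernoulli}(x)$. For the $i$th unit vector, the output law has density $y_i/x$ with respect to $P$, so its divergence from $P$ is $\ln(1/x)$. For the input $U_{B_m}$, the density is $(1+\sum_iy_i/x)/m$. Mutual information is the average divergence from $P$ minus the divergence of the average from $P$. With $\phi(u)=u\ln u$, this gives
\begin{align}
F_m=r\ln\frac1x-m\,\E\,\phi\Big(\frac{1+N_r/x}m\Big)=r\ln\frac1x+m\ln m-\E\,\phi(1+N_r/x).\label{eq:Fclosed}
\end{align}
Put $A=1+N_{r-1}/x$ and $A'=A+1/x$. By the chain rule and~\eqref{eq:binom},
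\begin{align*}
\frac{\mathrm d}{\mathrm dx}\E\,\phi(1+N_r/x)=r\,\E\Big[\phi(A')-\phi(A)-\frac{1+\ln A'}x\Big]=r\,\E\Big[A\ln\frac{A'}A\Big]-\frac rx.
\end{align*}
Hence $\mathrm dF_m/\mathrm dx=-(r/x)\,\E\beta(x+N_{r-1})$. Since $F_m=0$ at $x=1$, the formula follows.
\end{proof}

To compare $F_m$ with $F_2$ we use the following elementary fact.

\begin{proposition}\label{prop:shape}
Let $D$ be differentiable and integrable on $(0,1]$, concave on $(0,x_0]$ and convex on $[x_0,1]$ for some $x_0$. If $D(1)=0$, $D'(1)\le0$ and $\int_0^1D\ge0$, then $\int_\delta^1D\ge0$ for all $\delta\in[0,1]$.
\end{proposition}

\begin{proof}
On $[x_0,1]$, $D$ lies above its tangent at $1$, so it is nonnegative. By concavity on $(0,x_0]$, the set $\{D\ge0\}$ is an interval ending at $1$. Thus $\delta\mapsto\int_\delta^1D$ is first nondecreasing and then nonincreasing. It is nonnegative at both endpoints.
\end{proof}

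\begin{proof}[Proof of Lemma~\ref{lem:universal}]
By~\eqref{eq:int}, $F_m/\epsilon\to\tau(m)$ as $\epsilon\to0$. Since $\tau(2)=\ln2$, this proves the limit.

We apply Proposition~\ref{prop:induct} with $c_m=\tau(m)F_2/\ln2$. Let $a\ge b\ge2$. From $\tau'\le1$ and $\tau(b)\ge(b-1)\beta(1)$ we get
\begin{align*}
\tau(a+b)-\tau(a)-\tau(b)\le b-(b-1)\ln2\le b\ln2,
\end{align*}
where the last step uses $b\ge2$ and $3\ln2>2$. As $G(a,b)\ge G(b,b)=bF_2$, condition~\eqref{eq:step} holds. It remains to show that
\begin{align}
F_m\ge\tau(m)F_2/\ln2.\label{eq:ballbound}
\end{align}
For $m=1,2$ this is an equality.

\emph{The case $m=3$.} By~\eqref{eq:int}, $F_3-\tau(3)F_2/\ln2=2\int_{1-\epsilon}^1D$, where
\begin{align*}
D(x)=\beta(1+x)-\beta(x)-\gamma\ell(x),\qquad\gamma=\frac{\beta(2)}{\ln2}-1=0.1699\ldots
\end{align*}
We have $D(1)=0$ and $D'(1)=\ln\frac34+\frac16+\frac\gamma2=-0.036\ldots<0$. At $\epsilon=1$ the channel is noiseless and $F_m=m\ln m$, so
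\begin{align*}
2\int_0^1D=3\ln3-8\ln\tfrac32=\ln\tfrac{256}{243}>0.
\end{align*}
Finally, $\beta''(y)=-1/(y(1+y)^2)$ and $\ell''(y)=(2y+1)/(y^2(1+y)^2)$, which give
\begin{align*}
x^2(1+x)^2(2+x)^2D''(x)=3x^2+4x-\gamma(2x^3+9x^2+12x+4).
\end{align*}
The right side is increasing on $[0,1]$ because $\gamma<1/4$. Hence $D$ is first concave and then convex, and Proposition~\ref{prop:shape} gives~\eqref{eq:ballbound}.

\emph{The case $m\ge4$.} Now $r\ge3$. We first show that
\begin{align}
\beta\Big(\frac{r-1}2\Big)\ge\frac45\beta(r),\qquad\beta(r-1)\ge\beta\Big(\frac{r+1}2\Big)\ge\frac{32}{35}\beta(r).\label{eq:ratios}
\end{align}
By~\eqref{eq:beta}, $\beta(\frac{r+1}2)/\beta(r)\ge1-\frac r{2r^2+5r+2}\ge\frac{32}{35}$. For $r\ge4$, the same bounds give $\beta(\frac{r-1}2)/\beta(r)\ge1-\frac{r+2}{2r^2+r}\ge\frac56$. For $r=3$, the first inequality in~\eqref{eq:ratios} is equivalent to $3^{12}\ge2^{19}$, which holds.

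Write $N_{r-1}=\xi_1+\dots+\xi_{r-1}$ with i.i.d.\ $\mathrm{Bernoulli}(x)$ terms. Then $N_{r-1}$ is the average of $\frac{r-1}2(\xi_i+\xi_j)$ over all pairs $i<j$, and Jensen's inequality gives
\begin{align*}
\E\beta(x+N_{r-1})\ge(1-x)^2\beta(x)+2x(1-x)\beta\Big(x+\frac{r-1}2\Big)+x^2\beta(x+r-1).
\end{align*}
Divide by $x\beta(r)$. In the first term use $\beta(r)<1$. In the other two use $\beta(x+y)\ge(1-x)\beta(y)+x\beta(y+1)$ and~\eqref{eq:ratios}. We obtain
\begin{align*}
\frac{\E\beta(x+N_{r-1})}{x\beta(r)}\ge(1-x)^2\ell(x)+\frac85(1-x)^2+\frac{96}{35}x(1-x)+x^2.
\end{align*}
Put $\lambda=1/\ln2$. By~\eqref{eq:int}, $F_m/\tau(m)-\lambda F_2\ge\int_{1-\epsilon}^1D$, where now
\begin{align*}
D(x)=\big((1-x)^2-\lambda\big)\ell(x)+\frac{56-16x-5x^2}{35}.
\end{align*}
This function does not depend on $m$. Using $\int_0^1\ell=2\ln2$ and $\int_0^1(1-x)^2\ell(x)\dd x=\frac83\ln2-\frac76$, we find
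\begin{align*}
D(1)&=0,& D'(1)&=\tfrac\lambda2-\tfrac{26}{35}=-0.021\ldots,\\
\int_0^1D&=\tfrac83\ln2-\tfrac{129}{70}=0.0055\ldots,& D''(1)&=2\ln2-\tfrac{3\lambda}4-\tfrac27=0.018\ldots
\end{align*}
Furthermore,
\begin{align*}
\tfrac12x^3(1+x)^3D'''(x)=(\lambda-1)+(3\lambda-4)x+(3\lambda-7)x^2.
\end{align*}
This quadratic is concave and positive at $0$, so $D''$ first increases and then decreases. Since $D''(1)>0$, the set $\{D''\ge0\}$ is an interval ending at $1$. Proposition~\ref{prop:shape} again gives~\eqref{eq:ballbound}.
\end{proof}

For Lemma~\ref{lem:ball}, put $t=\ln\frac1{1-\epsilon}$ and $R_m\triangleq(m-1)t-F_m$.

\begin{proposition}\label{prop:R}
For $0<\epsilon\le1/2$, the sequence $(R_m)_{m\ge1}$ is concave, nondecreasing, and at most $(e^t-1)/2$.
\end{proposition}

\begin{proof}
For $x\in[1/2,1]$ let $\eta=1-x$. Define $g_x(0)=0$ and, for integers $j\ge1$,
\begin{align*}
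g_x(j)=j\big(1-\beta(j-\eta)\big)=\int_{-\eta}^{1-\eta}\frac{j(\eta+u)}{j+u}\dd u.
\end{align*}
By~\eqref{eq:int} and the second identity in~\eqref{eq:binom},
\begin{align}
R_m=\int_{1-\epsilon}^1\E g_x(N_{m-1})\frac{\mathrm dx}{x^2}.\label{eq:R}
\end{align}

We claim that $g_x$ is a concave sequence. Since $\beta$ is increasing, $g_x(2)\le2g_x(1)$. For $j\ge2$,
\begin{align*}
g_x(j+1)-2g_x(j)+g_x(j-1)=-2\int_{-\eta}^{1-\eta}u\,w(u)\dd u,\qquad w(u)=\frac{\eta+u}{(j-1+u)(j+u)(j+1+u)}.
\end{align*}
As $w\ge0$ and $1-\eta\ge\eta$, it is enough to show that $w(u)\ge w(-u)$ for $0<u<\eta$. We have
\begin{align*}
\frac12\ln\frac{w(u)}{w(-u)}=\operatorname{artanh}\frac u\eta-\sum_{i=j-1}^{j+1}\operatorname{artanh}\frac ui.
\end{align*}
This is nonnegative, because $\operatorname{artanh}$ is increasing and superadditive on $[0,1)$, and $\sum_{i=j-1}^{j+1}1/i\le11/6<1/\eta$. The claim follows.

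A nonnegative concave sequence is nondecreasing, so $0\le g_x(j)\le\lim_{i\to\infty}g_x(i)=1/2$. The forward second difference of $r\mapsto\E g_x(N_r)$ equals
\begin{align*}
x^2\,\E\big[g_x(N_r+2)-2g_x(N_r+1)+g_x(N_r)\big]\le0.
\end{align*}
All three assertions now follow from~\eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
Proposition~\ref{prop:R} shows that $(F_m)$ is convex. We apply Proposition~\ref{prop:induct} with $c_m=F_m$, for which only~\eqref{eq:step} needs checking. Since $(R_m)$ is nondecreasing,
\begin{align*}
F_{a+b}-F_a-F_b=t+R_a+R_b-R_{a+b}\le t+R_b.
\end{align*}
There are three cases.
\begin{itemize}
\item If $b\ge3$, then $G(a,b)\ge3F_2$. It suffices that $\Delta_1\triangleq3F_2-t-(e^t-1)/2\ge0$.
\item If $b=2$ and $a\ge3$, then $G(a,b)\ge G(3,2)$ and $R_2=t-F_2$. It suffices that $\Delta_2\triangleq G(3,2)+F_2-2t\ge0$.
\item If $a=b=2$, then~\eqref{eq:step} reads $F_4\le4F_2$. Jensen's inequality in~\eqref{eq:int} gives $F_4\le3G(3,1)$. It suffices that $\Delta_3\triangleq4F_2-3G(3,1)\ge0$.
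\end{itemize}

Regard the $\Delta_i$ as functions of $t\in[0,\ln2]$. They vanish at $t=0$. By~\eqref{eq:int}, their derivatives in $t$, expressed through $x=e^{-t}$, are
\begin{align*}
3\beta(x)-1-\frac1{2x},\qquad2\beta\Big(\frac{3x}2\Big)+\beta(x)-2,\qquad4\beta(x)-3\beta(3x).
\end{align*}
Each of these is increasing in $x\in[1/2,1]$. This is clear for the first two. The third has derivative $\int_0^1s\big[\frac4{(x+s)^2}-\frac9{(3x+s)^2}\big]\dd s$, whose integrand is nonnegative because $3x\ge s$. So each $\Delta_i$ is concave in $t$, and it is enough to check its sign at $t=\ln2$. There,
\begin{align*}
F_2&=2h(1/4)-\ln2=0.43152\ldots,\\
G(3,2)&=5h(3/10)-3\ln2=0.9748\ldots,\\
G(3,1)&=4h(3/8)-3\ln2=0.56681\ldots
\end{align*}
These values give $\Delta_1>0.1$, $\Delta_2>0.01$ and $\Delta_3>0.02$.
\end{proof}

\begin{remark}
Some restriction on $\epsilon$ is needed in Lemma~\ref{lem:ball} and in~\eqref{eq:exact}. At $\epsilon=0.9$, formula~\eqref{eq:Fclosed} gives $F_4=4.210\ldots$, while the square $\{0,1\}^2$ has the smaller cost $4F_2=4.204\ldots$ We have not determined $L_k(\Z_\epsilon)$ for $k\ge2$ and $1/2<\epsilon<1$.
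\end{remark}

\end{document}
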